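# Battle of Bandits: A Short Proof of Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saha and Gopalan showed that the optimal regret of *Battling-Bandits* with $n$ arms, under the *pairwise-subset choice model* with a *Condorcet winner*, is $\Theta(n\log T)$ for every subset size $k$. Their proof reduces the problem to dueling bandits in both directions, and leaves the hard work to an upper bound and a lower bound from that literature. We give a short proof that uses neither. The upper bound comes from a deterministic rule, *Champion*, whose analysis is one application of Hoeffding's inequality followed by counting. It gives a smaller coefficient of $\ln T$ than the original bound. The lower bound, with its exact constant, comes from Jensen's inequality.

## 1 INTRODUCTION

In *Battling-Bandits* [11], a learner repeatedly fills $k$ slots with arms from a pool of $n$ and is told which slot won. The case $k=2$ is the *Dueling-Bandit* problem [13]. The main result of Saha and Gopalan [11] is that their algorithm *Battling-Duel*, run with a suitable dueling subroutine, has regret $O(n\log T)$, and that $\Omega(n\log T)$ is unavoidable. Larger subsets therefore do not improve the order of the regret.

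The reductions in their proof are short. The difficulty lies in the two results to which they lead: the analysis of RUCB [15] and the lower bound of Komiyama et al. [6]. We prove the whole result from Hoeffding's and Jensen's inequalities.

**Related Work**

The obstacle in the upper bound is that there are about $n^2$ pairs of arms, while only about $n$ pairs may each be compared $\log T$ times. RUCB [15] overcomes it with confidence intervals for all pairs and a randomized choice that favors a hypothesized winner. RMED [6] uses empirical divergences and has a longer analysis.

The shortest earlier route we know is that of Saha and Gaillard [10], carried over to battles by Akash et al. [1]. It plays two copies of Tsallis-INF [14] against each other, and so rests on the analysis of Tsallis-INF. Even in the streamlined form of Lee and Orabona [8], that analysis needs a local-norm bound for follow-the-regularized-leader, a stability estimate for shifted importance-weighted losses, and a self-bounding step. Our proof needs none of these. That route also gives adversarial guarantees and a better additive constant, which are not part of the result of [11] and which we do not obtain.

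The earlier elementary arguments prove less. Round-robin elimination [10] loses a factor of $n$. The strong-regret version of Winner Stays [3] needs a parameter chosen according to the unknown gaps. The tournaments of Wang and Ding [12] need either a known bound on the gaps or a positive gap between every two arms, and that quantity enters their regret.

**Proposed Work**

We keep a champion and let the arms challenge it in cyclic order. A challenge lasts one round, and the title goes to the arm that leads the cumulative head-to-head record. The best arm therefore gets a new chance every $n$ rounds, whatever the other arms do. Each of its setbacks costs at most $n$ rounds, and the expected number of setbacks over all time is finite. Duels between suboptimal arms never have to be analyzed.

To our knowledge this rule and its charging argument are new, but the ingredients are familiar. Incumbents and challengers appear in Interleaved Filter [13], Winner Stays [3] and Beat the Winner [9]. Wang and Ding [12] also use the fact that only comparisons involving the best arm need to come out right. Our test for skipping a duel is the confidence test of RUCB, and our count of exploratory duels is the usual one for UCB [2].

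The two reductions are those of [11], and we prove them in full. The lower bound is a compact form of the change-of-measure argument of [7, 6]. As in Garivier et al. [4], it works with a count of plays in place of an event.

**Contributions.**

1. We give an elementary $O(n\log T)$ bound for dueling bandits that needs no knowledge of the horizon or the gaps, and allows ties and cycles among suboptimal arms (Theorem 3). This is the main simplification.
2. We prove the regret identity of [11, Theorem 8] for every subroutine (Theorem 4). With *Champion* in place of RUCB, it gives the bound of [11, Corollary 9] with a smaller coefficient (Corollary 5).
3. We prove the reduction of [11, Theorem 10] and the lower bound of [11, Corollary 11], the latter on every instance (Theorems 6 and 7). We state the consistency hypothesis that this bound inherits from [6], and show that it cannot simply be dropped.

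**Organization:** Section 2 fixes the model. Sections 3 and 4 prove the upper and lower bounds, and Section 5 concludes.

## 2 PROBLEM SETUP

Let $n,k\ge2$ and $[n]=\{1,\dots,n\}$. In round $t$ the learner chooses $S_t\in[n]^k$, with repetitions allowed, and observes a winning slot in $[k]$.

### 2.1 Subset Choice Model

An unknown matrix $\mathbf Q\in[0,1]^{n\times n}$ satisfies $Q_{a,b}+Q_{b,a}=1$. When $S=(a_1,\dots,a_k)$ is played, slot $i$ wins, independently of the past, with probability

$$P(i\mid S)=\sum_{j\ne i}\frac{2Q_{a_i,a_j}}{k(k-1)}.\tag{1}$$

For $k=2$ this is a *duel*, in which $a$ beats $b$ with probability $Q_{a,b}$. As observed in [11, Lemma 1], every battle conceals a single duel.

**Lemma 1 (Hidden duel).** *Draw a uniformly random ordered pair $(u,v)$ of distinct slots. Declare $u$ the winner with probability $Q_{a_u,a_v}$, and $v$ otherwise. Then the winner has law (1).*

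*Proof.* Slot $i$ wins with probability $\frac1{k(k-1)}\sum_{j\ne i}\big(Q_{a_i,a_j}+1-Q_{a_j,a_i}\big)$, which equals (1). □

### 2.2 Measuring Performance: Regret

An *instance* is a matrix $\mathbf Q$ with a Condorcet winner, that is, an arm $a^*$ such that $\Delta_j:=Q_{a^*,j}-\frac12>0$ for all $j\ne a^*$. Note that $\Delta_{a^*}=0$ and $\Delta_j\le\frac12$. A round *costs* the average gap of the arms played, and the regret is the total cost:

$$R_T=\sum_{t=1}^T\frac1k\sum_{i=1}^k\Delta_{S_t(i)}.$$

**Definition 2 (Consistency).** An algorithm is *consistent* if $\mathbf E[R_T]=o(T^\beta)$ for every instance and every $\beta>0$.

## 3 PROPOSED ALGORITHMS

We treat duels first and then pass to battles.

### 3.1 Champion

Let $N_{a,b}=N_{b,a}$ be the number of duels so far between distinct arms $a$ and $b$. Let $L_{a,b}=-L_{b,a}$ be the *lead* of $a$ in those duels, its wins minus its losses.

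**Algorithm 1** Champion

```
1: Initialize: champion c ← 1; all N[a,b] and L[a,b] ← 0
2: for t = 1, 2, ... do
3:    challenger j ← 1 + (t mod n)
4:    if j = c or L[c,j] > 2·sqrt(N[c,j]·ln t) then
5:       skip: play (c,c) and ignore the outcome
6:    else
7:       duel: play (c,j) and update N and L
8:       if L[c,j] < 0 then c ← j
```

**Theorem 3 (Champion Regret).** *For $k=2$, every instance and every $T\ge1$, Champion satisfies*

$$\mathbf E[R_T]\le\sum_{j\ne a^*}\left(\frac{2\ln T}{\Delta_j}+\frac{3n}{\Delta_j^2}\right).$$

*Proof.* For each $j\ne a^*$, draw in advance the outcomes of the successive duels between $a^*$ and $j$. Let $W_j(m)$ be the lead of $a^*$ after $m$ of them. It is a sum of $m$ independent $\pm1$ variables of mean $2\Delta_j$. Hoeffding's inequality [5] states that $\mathbf P(W_j(m)\le 2m\Delta_j-z)\le e^{-z^2/(2m)}$ for $m\ge1$ and $z\ge0$.

For integers $s\ge1$ put

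$$Z_j(s)=\#\big\{m\ge1:\ W_j(m)\le m\Delta_j-2\sqrt{m\ln s}\big\}.$$

Take $z=m\Delta_j+2\sqrt{m\ln s}$, so that $z^2\ge m^2\Delta_j^2+4m\ln s$. This gives

$$\mathbf E[Z_j(s)]\le\frac1{s^2}\sum_{m\ge1}e^{-m\Delta_j^2/2}\le\frac{2}{s^2\Delta_j^2}.\tag{2}$$

The rest is counting. Write $c_t$ for the champion at the start of round $t$.

*Rounds with $c_t=a^*$.* A skip is free, and a duel with $j$ costs $\Delta_j/2$. If such a duel takes place by time $T$, after $m$ earlier duels of this pair, then $W_j(m)\le2\sqrt{m\ln T}$. So either $m\le4\ln T/\Delta_j^2$, or $m$ is counted by $Z_j(1)$. Each $m\ge0$ occurs at most once, so there are at most $1+4\ln T/\Delta_j^2+Z_j(1)$ such duels.

*Rounds with $c_t\ne a^*$.* Call a round an *upset* if $a^*$ is its champion or its challenger, but another arm is champion at its end. Let $U$ be the total number of upsets. Suppose $t>n$ and $c_t\ne a^*$. Arm $a^*$ was the challenger in one of the preceding $n$ rounds. Let $r$ be the last of those rounds in which it was champion or challenger. Then $c_{r+1}\ne a^*$, so $r$ is an upset. Hence at most $n(1+U)$ rounds have $c_t\ne a^*$, and each costs at most $\frac12$.

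*Upsets.* Consider an upset in round $t$ that leaves $j$ as champion.

- If it is the $m$-th duel between $a^*$ and $j$, then $W_j(m)\le0$. There are at most $Z_j(1)$ such rounds.
- If it is a skip, then $W_j(m)<-2\sqrt{m\ln t}$, where $m$ is the number of their earlier duels. This forces $m\ge1$, so $t\ge2$ and $Z_j(t)\ge1$.

Therefore $U\le\sum_{j\ne a^*}\sum_{s\ge1}Z_j(s)$.

Put $H=\sum_{j\ne a^*}\Delta_j^{-2}$, so $H\ge4$. By (2), $1+\mathbf E[U]\le1+\frac{\pi^2}{3}H\le4H$. Adding the two kinds of rounds,

$$\mathbf E[R_T]\le\sum_{j\ne a^*}\left(\frac{2\ln T}{\Delta_j}+\frac{\Delta_j}{2}+\frac1{\Delta_j}\right)+2nH.$$

The claim follows because $\Delta_j/2+1/\Delta_j\le\Delta_j^{-2}$. □

### 3.2 Battling-Duel

*Battling-Duel* [11] turns any dueling algorithm $\mathcal D$ into a battling algorithm.

**Algorithm 2** Battling-Duel

```
1: Split the slots into two blocks, of sizes floor(k/2) and ceil(k/2)
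2: for t = 1, 2, ... do
3:    get a pair (x,y) from D
4:    by a fair coin, fill one block with x and the other with y; play
5:    report to D, as the winner, the owner of the winning slot's block
```

Let $\kappa=\frac{k(k-1)}{2\lfloor k/2\rfloor\lceil k/2\rceil}$. This is $\frac{2(k-1)}k$ for even $k$ and $\frac{2k}{k+1}$ for odd $k$, so $1\le\kappa<2$.

**Theorem 4 (Battling-Duel Regret).** *Any subroutine $\mathcal D$ sees duels drawn from the instance $Q'_{x,y}=\frac12+\frac1\kappa(Q_{x,y}-\frac12)$. If $R'_T$ is its regret under $\mathbf Q'$, then Battling-Duel satisfies $\mathbf E[R_T]=\kappa\,\mathbf E[R'_T]$. For even $k$ this holds without expectations.*

*Proof.* With probability $1/\kappa$, the hidden duel has one slot in each block, and then $x$ wins with probability $Q_{x,y}$. Otherwise it lies inside one block, which the coin gives to $x$ with probability $\frac12$. This yields $\mathbf Q'$, whose Condorcet winner is $a^*$ and whose gaps are $\Delta_j/\kappa$.

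Averaged over the coin, the battle costs $(\Delta_x+\Delta_y)/2$, which is $\kappa$ times the cost of $(x,y)$ under $\mathbf Q'$. For even $k$ the cost does not depend on the coin. □

**Corollary 5 (Battling-Duel Regret with Champion).** *For every $k\ge2$, every instance and every $T\ge1$, Battling-Duel with Champion satisfies*

$$\mathbf E[R_T]\le\kappa\left(\tilde C+\sum_{j\ne a^*}\frac{4}{\Delta_j}\ln T\right),\qquad\tilde C=12n\sum_{j\ne a^*}\frac1{\Delta_j^2}.\tag{3}$$

*Proof.* Apply Theorem 3 with gaps $\Delta_j/\kappa\ge\Delta_j/2$, and then Theorem 4. □

**Remark 1.** The bound in [11, Corollary 9] has the form (3), with an unspecified instance-dependent $\tilde C$ and with $2\alpha(\Delta_j+4\Delta_{\max})/\Delta_j^2$ in place of $4/\Delta_j$. Here $\Delta_{\max}=\max_j\Delta_j$, and $\alpha>\frac12$ is the parameter of RUCB. That coefficient exceeds $5/\Delta_j$, so ours is smaller on every instance. We reach the bound by changing the subroutine, and do not reanalyze RUCB itself. Theorem 4 still transfers any guarantee for RUCB to battles.

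## 4 REGRET LOWER BOUND

The hidden duel also gives the reduction in the other direction.

**Theorem 6 (Simulating Battles by Duels).** *For every battling algorithm there is a dueling algorithm with the same expected regret, on every instance and at every horizon.*

*Proof.* When the battling algorithm asks for $S=(a_1,\dots,a_k)$, draw $(u,v)$ as in Lemma 1, play the duel $(a_u,a_v)$, and return the winning slot. This feedback has law (1). Each of $u$ and $v$ is uniform on $[k]$, so the expected cost of the duel is the cost of $S$. □

Write $\Delta_{ij}=(\Delta_i+\Delta_j)/2$ and $\mathrm{kl}(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$, with $\mathrm{kl}(p,p)=0$ and $0\ln0=0$. Set $\gamma_{a^*}=0$ and

$$\gamma_i=\min_{j:\,Q_{i,j}<1/2}\ \frac{\Delta_{ij}}{\mathrm{kl}(Q_{i,j},\frac12)}\qquad(i\ne a^*).$$

**Theorem 7 (Regret Lower Bound).** *For every $k\ge2$, every consistent algorithm and every instance,*

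$$\liminf_{T\to\infty}\frac{\mathbf E[R_T]}{\ln T}\ge\sum_{i\ne a^*}\gamma_i.$$

*Proof.* By Theorem 6 we may take $k=2$. Let $M_{ij}=M_{ji}$ be the expected number of duels between $i$ and $j$ in $T$ rounds. For $q\in[\frac12,1)$ put $d_{ij}(q)=\mathrm{kl}(Q_{i,j},\max\{Q_{i,j},q\})$, which is continuous in $q$.

*One arm.* Fix $i\ne a^*$ and $q\in(\frac12,1)$. For all $j\ne i$, replace $Q_{i,j}$ by $\max\{Q_{i,j},q\}$ and adjust $Q_{j,i}$ to match. This gives an instance $\tilde{\mathbf Q}$ with Condorcet winner $i$. Write $\tilde{\mathbf E}$ for expectation under it.

For a $T$-round history of pairs and outcomes that is possible under $\mathbf Q$, let $\Lambda$ be its probability under $\tilde{\mathbf Q}$ divided by its probability under $\mathbf Q$. The algorithm's choices cancel, so $\Lambda$ is the product over rounds of $\tilde Q_{w,l}/Q_{w,l}>0$, where $w$ is the winner and $l$ the loser. Conditioning on the pair played in each round gives $-\mathbf E[\ln\Lambda]=\sum_{j\ne i}M_{ij}d_{ij}(q)$.

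Let $X$ count the rounds in which $(a^*,a^*)$ is played. Jensen's inequality, used as in the Donsker–Varadhan formula, gives

$$\mathbf E[\ln(1+X)]+\mathbf E[\ln\Lambda]\le\ln\mathbf E[(1+X)\Lambda]\le\ln\tilde{\mathbf E}[1+X].$$

Under $\tilde{\mathbf Q}$, each of these $X$ rounds costs $q-\frac12$, so consistency makes the right side $o(\ln T)$. Under $\mathbf Q$, every other pair has positive cost, so consistency gives $\mathbf E[X]=T-o(T)$. By concavity, $\ln(1+X)\ge\frac XT\ln(1+T)$. Therefore

$$\sum_{j\ne i}M_{ij}\,d_{ij}(q)\ge(1-o(1))\ln T.\tag{4}$$

*All arms.* Let $i\ne j$. Since $d_{ij}(\frac12)=0$ unless $Q_{i,j}<\frac12$, at most one of $d_{ij}(\frac12)$ and $d_{ji}(\frac12)$ is nonzero. The definition of $\gamma$ then gives $\gamma_id_{ij}(\frac12)+\gamma_jd_{ji}(\frac12)\le\Delta_{ij}$.

Fix $\varepsilon>0$. As $\Delta_{ij}>0$, continuity gives a $q>\frac12$ such that $\gamma_id_{ij}(q)+\gamma_jd_{ji}(q)\le(1+\varepsilon)\Delta_{ij}$ for all $i\ne j$. By (4),

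$$(1+\varepsilon)\mathbf E[R_T]\ge(1+\varepsilon)\sum_{i<j}M_{ij}\Delta_{ij}\ge\sum_i\gamma_i\sum_{j\ne i}M_{ij}d_{ij}(q)\ge(1-o(1))\ln T\sum_i\gamma_i.$$

Divide by $\ln T$, let $T\to\infty$, and then let $\varepsilon\to0$. □

**Remark 2 (Optimality).** From $\ln x\le x-1$ we get $\mathrm{kl}(p,\frac12)\le(2p-1)^2\le1$, so $\gamma_i\ge\Delta_i/2$. For gaps bounded away from zero, Corollary 5 and Theorem 7 thus give the rate $\Theta(n\log T)$, with constants independent of $k$.

Suppose also that no arm beats $i$ more often than $a^*$ does, as in the linear-subset choice model of [11]. Then $\gamma_i\ge1/(8\Delta_i)$, while arm $i$ contributes at most $8/\Delta_i$ to the coefficient of $\ln T$ in (3). On such instances the two bounds also match in their dependence on the gaps.

**Remark 3 (The consistency hypothesis).** Corollary 11 of [11] is worded for any algorithm and some instance. It has to be read with the consistency hypothesis of [6], because it is false for arbitrary algorithms.

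To see this, let $T_1=2$ and $T_{m+1}=2^{T_m^2}$. In rounds $T_m<t\le T_{m+1}$, fill every slot with arm $1+(m\bmod n)$. Whenever that arm is $a^*$, we have $R_{T_{m+1}}\le T_m=o(\ln T_{m+1})$. The lower limit is therefore zero on every instance.

With $\limsup$ in place of $\liminf$, the wording for arbitrary algorithms does follow from Theorem 7, since an inconsistent algorithm has $\limsup_T\mathbf E[R_T]/\ln T=\infty$ on some instance.

## 5 CONCLUSION AND FUTURE WORK

The optimal regret of *Battling-Bandits* follows from the hidden duel, one Hoeffding estimate and one change of measure. The upper bound becomes short because every round with a wrong champion, after the first $n$, can be charged to a recent upset of the Condorcet winner.

This charging is also the source of the additive term $n\sum_j\Delta_j^{-2}$. It would be interesting to find an equally short argument that reduces this term to the order $\sum_j\Delta_j^{-1}$ of [10], or one that attains the constant $\sum_i\gamma_i$ for $k=2$, as the longer analysis of [6] does.

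## References

[1] S Akash, Pratik Gajane, and Jawar Singh. Best-of-both-worlds multi-dueling bandits: Unified algorithms for stochastic and adversarial preferences under Condorcet and Borda objectives. *arXiv:2603.18972*, 2026.

[2] Peter Auer, Nicolò Cesa-Bianchi, and Paul Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

[3] Bangrui Chen and Peter I. Frazier. Dueling bandits with weak regret. In *ICML*, 2017.

[4] Aurélien Garivier, Pierre Ménard, and Gilles Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019. arXiv:1602.07182.

[5] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[6] Junpei Komiyama, Junya Honda, Hisashi Kashima, and Hiroshi Nakagawa. Regret lower bound and optimal algorithm in dueling bandit problem. In *COLT*, 2015.

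[7] Tze Leung Lai and Herbert Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6:4–22, 1985.

[8] Wei-Cheng Lee and Francesco Orabona. A best-of-both-worlds proof for Tsallis-INF without Fenchel conjugates. *arXiv:2511.11211*, 2025.

[9] Erol Peköz, Sheldon M. Ross, and Zhengyu Zhang. Dueling bandit problems. *Probability in the Engineering and Informational Sciences*, 2022.

[10] Aadirupa Saha and Pierre Gaillard. Versatile dueling bandits: Best-of-both-world analyses for online learning from preferences. *arXiv:2202.06694*, 2022.

[11] Aadirupa Saha and Aditya Gopalan. Battle of bandits. In *UAI*, 2018.

[12] Pu Wang and Yao-Xiang Ding. Tree-guided identify-then-exploit: A unified framework of best arm identification and regret minimization for dueling bandits. *arXiv:2606.01799*, 2026.

[13] Yisong Yue, Josef Broder, Robert Kleinberg, and Thorsten Joachims. The K-armed dueling bandits problem. *Journal of Computer and System Sciences*, 78(5):1538–1556, 2012.

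[14] Julian Zimmert and Yevgeny Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22, 2021.

[15] Masrour Zoghi, Shimon Whiteson, Rémi Munos, and Maarten de Rijke. Relative upper confidence bound for the K-armed dueling bandit problem. In *ICML*, 2014.
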